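# Weight Decay Selects Θ(log n) Features for Modular Addition in ReLU Networks with Embeddings or Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to add two numbers modulo $n$ build their solution from sinusoids. With one hidden layer and one-hot inputs they use all of the roughly $n/2$ frequencies. With a trainable embedding or one more layer, only a few frequencies survive, and it has recently been predicted that their number is $O(\log n)$. In this paper, we derive this law from the training objective, for ReLU networks with cross-entropy loss and ordinary weight decay, without assuming any form for the neurons. First, we consider an embedding followed by one hidden layer, with weight decay of order $n^{-2/3}$. At every critical point, the embedding has rank $O(\log n)$ and the pre-activations are tuned to $O(\log n)$ frequencies. If the loss is at most half of the chance level, then the rank and the number of read-out frequencies are $\Omega(\log n)$. Next, we allow any fixed depth, one-hot inputs with at least two hidden layers, and arbitrarily small weight decay. We prove that every global minimizer passes its input through $\Theta(\log n)$ significant principal components, and we determine the maximum margin up to a constant factor. Lastly, we show that the dependence of our rank bound on the weight decay cannot be improved. The starting point is to view the embedding table as the matrix of free features in an extended unconstrained features model.

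## 1. Introduction

Modular addition is a standard test case for understanding what neural networks learn (Power et al., 2022). Nanda et al. (2023) found that a trained transformer places the residues on a few circles, one for each "key frequency", and adds angles. In contrast, the theory of one-hidden-layer networks with one-hot inputs leads to solutions that contain every frequency (Gromov, 2023; Morwani et al., 2024).

McCracken et al. (2025) traced this discrepancy to the architecture. In their experiments, either a trainable embedding or a second hidden layer makes the number of learned frequencies drop from about $n/2$ to a number that grows like $\log n$. They predicted that such networks use $O(\log n)$ features, and they proved that this many random sinusoids suffice for a good margin. The problem left open is to show that training selects this number, when the network is free to use many more features, many fewer, or features that are not sinusoids.

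We approach this problem with an idea from the study of neural collapse. Tirer and Bruna (2022) extended the unconstrained features model (UFM) to $W_2\sigma(W_1H_1)$, where the features $H_1$ are free variables. They analyzed it by merging the penalties on $W_1$ and $H_1$ into the nuclear norm of $W_1H_1$. In image classification, free features are an idealization. An embedding table, however, is exactly a matrix of free features, so the same reduction applies to the actual network. We show that the resulting nuclear norm limits both the number of directions that can stay active and the amount of information that they can carry. The two limits meet at $\log n$.

The main contributions are the following:

- We bound the exact rank of the embedding at every critical point, at any width. For one hidden layer and weight decay $\eta n^{-2/3}$, the bound is $8\eta^{-3}\log n$. It also bounds the number of learned frequencies.
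- We prove matching lower bounds of order $\log n$, for the rank and for the number of frequencies in the read-out weights.
- We prove a $\Theta(\log n)$ law for the principal components of every global minimizer, at any fixed depth and uniformly over all sufficiently small weight decays. We also find the order of the maximum margin.
- We construct critical points of nearly full rank at small weight decay, which show that the exponent in $\eta^{-3}$ is optimal.

## 2. Background and Related Work

Let $G$ be an abelian group of order $n\ge16$, for example the integers modulo $n$, and write $\Lambda:=\log n$ (natural logarithm). The input $x=(a,b)$ is uniform on $G^2$, and its label is $y=a+b$. We denote the one-hot vector of $a$ by $e_a$. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_2$ for the root mean square of a scalar function or random variable.

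Let $\sigma$ be the entrywise ReLU. We consider two input stages:

$$
\textbf{(E)}\quad h_0(x)=\begin{bmatrix}He_a\\ He_b\end{bmatrix},\ \ H\in\mathbb R^{d\times n};
\qquad
\textbf{(O)}\quad h_0(x)=\sigma\Big(H\begin{bmatrix}e_a\\ e_b\end{bmatrix}+\beta_0\Big),\ \ H\in\mathbb R^{d\times 2n}.
$$

Stage (E) is a trainable embedding, and stage (O) is a hidden layer on one-hot inputs. Either is followed by $L\ge1$ hidden layers of widths $m_1,\dots,m_L$ and a linear read-out:

$$
z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l),\qquad f=Wh_L+\beta\in\mathbb R^n .
$$

Let $q(x)$ be the softmax of $f(x)$, and let $\mathcal L:=\mathbb E[-\log q_y(x)]$. The parameters $\Theta$ are trained on the objective

$$
F(\Theta):=\mathcal L+\frac\lambda2\Big(\|H\|^2+\sum_{l=1}^L\|W_l\|^2+\|W\|^2\Big),
\qquad \lambda=\eta\, n^{-2/(L+2)} . \tag{1}
$$

The second equality defines $\eta>0$, which may depend on $n$. The biases are not regularized. A *critical point* is a point at which the Clarke subdifferential $\partial F$ contains zero. Every local minimizer is a critical point.

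**Definition 2.1 (Informative network).** A network is *informative* if $\mathcal L\le\frac12\log n$, which is half the loss of uniform guessing.

**Definition 2.2 (Feature spectrum).** Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of the covariance matrix of $z_1(x)$, padded with zeros. We call $s_1,s_2,\ldots\ge0$ the *feature spectrum*, and we set $\nu:=\sum_is_i$.

The vector $z_1$ is the pre-activation of the first hidden layer under (E), and of the second hidden layer under (O). The output depends on the input only through $z_1$.

**Definition 2.3 (Tuning).** A *frequency* is a set $\phi=\{\chi,\bar\chi\}$, where $\chi$ is a nontrivial character of $G$. Let $\Pi_\phi$ be the orthogonal projection in $L^2(G^2)$ onto the span of the real and imaginary parts of $\chi(a)$, $\chi(b)$ and $\chi(a+b)$. Let $\theta\in(0,1]$.

- Let $\tilde z_j$ be the $j$-th entry of $z_1$ minus its mean. Neuron $j$ is *$\theta$-tuned* to $\phi$ if $\|\Pi_\phi\tilde z_j\|_2^2\ge\theta\|\tilde z_j\|_2^2>0$.
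- For $L=1$, the *read-out* of neuron $j$ is the function $\omega_j(c):=W_{cj}$ on $G$, with Fourier coefficients $\hat\omega_j(\chi):=\mathbb E_c[\omega_j(c)\bar\chi(c)]$. It is *$\theta$-tuned* to $\phi$ if $|\hat\omega_j(\chi)|^2\ge\theta\|\omega_j\|_2^2>0$.

The projections $\Pi_\phi$ have mutually orthogonal ranges. Some statements need enough room for a good solution. We call the architecture *wide* if $d\ge2N$ and all $m_l\ge N$, where

$$
N:=\lceil512\kappa^{-2}\log n\rceil,\qquad \kappa:=4/(3\pi^2).
$$

The closest earlier result is that of McCracken et al. (2025). They assume a "simple neuron model", in which the inputs and the read-out of a neuron are sinusoids of a single frequency. For logits that are sums of cosines with uniformly random frequencies, they show that $O(\log n)$ terms give a margin of order $\log n$. The training objective does not enter that statement.

Morwani et al. (2024) do analyze an objective. They prove that maximum-margin networks with one quadratic hidden layer and no embedding use every frequency. He et al. (2026) study the training dynamics of such shallow networks. Rangamani (2025) observes low rank and Fourier sparsity together in recurrent networks, and asks which aspects of training cause them.

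Another line of work concerns low-rank bias. The variational formula for the nuclear norm appears in Srebro (2004), and it was used for the UFM by Zhu et al. (2021) and by Tirer and Bruna (2022). Kobayashi et al. (2024) study the critical points of a penalized product of two matrices. Kuzborskij and Abbasi-Yadkori (2025) obtain norm balance and averaged low-rank bounds at stationary points of ReLU networks. Súkeník et al. (2024) show that low-rank solutions can beat neural collapse in the deep UFM. Garrod et al. (2026) obtain a rank-two optimum for the linear UFM in the infinite-depth limit, within a structured class of solutions. For modular addition, Tan et al. (2026) compare a rank-two cyclic configuration with the collapsed one. To our knowledge, the growth with $n$ of the number of selected features has not been determined before. Our results imply that, at fixed depth and for large $n$, the optimum is neither of rank two nor spread evenly over all frequencies.

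## 3. Critical Points of Networks with a Trainable Embedding

In this section we study stage (E), mostly with $L=1$. This network is the nonlinear extended UFM, with two columns of the free feature matrix in each sample.

### 3.1 At Most Logarithmically Many Features

The first theorem needs no assumption on the widths, the loss value or the initialization.

**Theorem 3.1.** *Consider (1) with stage (E). Every critical point satisfies*

$$
\operatorname{rank}(H)\le 8\,\eta^{-(L+2)}(\log n)^L .
$$

*Moreover, there are at most $2\operatorname{rank}(H)/\theta$ frequencies to which some neuron is $\theta$-tuned. For $L=1$, the two bounds are $8\eta^{-3}\log n$ and $16\theta^{-1}\eta^{-3}\log n$.*

*Proof.* See Appendix A. As in nuclear norm minimization, each active direction requires a singular value of the loss gradient that equals $\lambda$. The Frobenius norm of the gradient limits the number of these singular values. That norm is controlled by the entropy of the softmax, which is at most $\log n$. ∎

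The theorem concerns the exact rank, and it counts a tuned neuron however small its weights are. For fixed $\eta$ and $L=1$, it proves the predicted $O(\log n)$ bound at any critical point that training may reach.

### 3.2 At Least Logarithmically Many Features

Since $\Theta=0$ is a critical point, a lower bound must assume that something has been learned.

**Theorem 3.2.** *Consider (1) with stage (E) and $L=1$. There are $c,\theta_0>0$, depending only on $\eta$, such that every informative critical point satisfies:*

1. *$\operatorname{rank}(H)\ge c\log n$.*
2. *There are at least $c\log n$ frequencies to which the read-out of some neuron is $\theta_0$-tuned.*

*If the architecture is wide and $\eta$ is below an absolute constant, then global minimizers exist and are informative. If also $d,m_1\ge n+2$, then they misclassify at most a fraction $C\eta+C(\log n/\eta)^{3/2}/\sqrt n$ of the inputs, where $C$ is an absolute constant.*

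*Proof.* See Appendix D, which uses the results of Section 4. For the second item, we reveal noisy versions of the features and of any small set of frequencies. The label remains uncertain, and we show that only large Fourier coefficients outside that set can resolve it. ∎

Thus, for a small fixed $\eta$, sufficiently wide global minimizers solve the task up to a small error with an embedding of rank $\Theta(\log n)$. The second item shows that Fourier structure emerges with the ReLU itself.

**Remark on the simple neuron model.** Our upper bound counts frequencies in the pre-activations, and our lower bound counts them in the read-outs. In the simple neuron model these are the same frequencies, so their number is $\Theta(\log n)$. Neither proof uses that model.

## 4. Deeper Networks and Vanishing Weight Decay

Theorem 3.1 weakens when $L$ grows or $\eta\to0$. We now obtain a logarithmic law in these regimes, for both input stages, by replacing the exact rank with the number of significant principal components.

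### 4.1 The Norm Needed for Addition

For an informative network, define

$$
P:=\|H\|\,\|W\|\prod_{l=1}^L\|W_l\|,\qquad
\tau:=\log\frac n{\mathcal L},\qquad
A:=\frac{P}{n\,\tau\,(\log n)^{L/2}} .
$$

The quantity $\tau$ is a soft margin, so $A$ measures the norm that is spent per unit of margin.

**Theorem 4.1.** *Let $K:=(2L)^{(L-1)/2}$. Every informative network, of any width and with either input stage, has $A\ge1/(16K)$. Moreover, for each $A_0\ge1$ there are $c,C>0$, depending only on $L$ and $A_0$, such that $A\le A_0$ implies*

$$
0<\sum_is_i\le C\,(\log n)\,s_k,\qquad k:=\lceil c\log n\rceil . \tag{2}
$$

*Proof.* See Appendix B. We observe each layer through Gaussian noise, and the nuclear norm bounds both the information revealed and the variance that remains. A network that violated the conclusion would have a nearly determined last layer while its label was still uncertain. ∎

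Inequality (2) bounds the number of features from both sides. At least $c\log n$ components have size $s_k$ or more, and at most $C\delta^{-1}\log n$ components have size $\delta s_k$ or more.

**Remark on the nonlinearity.** To pass through the ReLU, Tirer and Bruna (2022) assume that it preserves the nuclear norm at the minimizer. We need no such assumption. Before each ReLU we convert the nuclear norm bound into a bound on conditional variance, which the ReLU cannot increase.

### 4.2 Global Minimizers and the Maximum Margin

Let $\gamma(\Theta):=\min_{x}\min_{c\ne y}(f_y(x)-f_c(x))$ be the margin. Let $\gamma^*$ be the supremum of $\gamma/P$ over networks with $P>0$.

**Theorem 4.2.** *Fix $L$, and consider a wide architecture with either input stage. There are $\eta_L,c,C>0$, depending only on $L$, such that*

$$
\frac{c}{n(\log n)^{L/2}}\le\gamma^*\le\frac{C}{n(\log n)^{L/2}},
$$

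*and such that, for every $0<\eta\le\eta_L$, global minimizers of (1) exist and are informative. Every such minimizer, and every network with $\gamma/P\ge\gamma^*/2$, has the following properties.*

1. *Its feature spectrum satisfies (2).*
2. *For all $\delta\in(0,1]$, the leading $\lceil C\delta^{-1}\log n\rceil$ principal components of $z_1$ carry at least a fraction $1-\delta$ of its variance.*
3. *For all $\theta,\delta\in(0,1]$, there is a set $S$ of at most $C\theta^{-2}\delta^{-1}\log n$ frequencies such that the neurons that are $\theta$-tuned to a frequency outside $S$ have total variance at most $\delta ks_k^2\le\delta\sum_is_i^2$.*

*The three properties also hold at every informative critical point, at any width and any $\eta$, with constants that depend on $L$ and $\eta$.*

*Proof.* See Appendix C. An explicit network with $O(\log n)$ neurons per layer matches the lower bound of Theorem 4.1 at every loss level. Comparison with it shows that $A$ is bounded at any global minimizer. ∎

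**Discussion.** The construction gives some intuition for the effect of the architecture. Carrying $r$ features through one more weight matrix multiplies $P$ by about $\sqrt r$, so a margin $\gamma$ costs about $n\gamma r^{L/2}$. For one hidden layer on one-hot inputs, which corresponds to $L=0$, extra frequencies do not change this order. For $L\ge1$, weight decay pushes $r$ down. Theorem 4.1 shows that the saving stops at $r\asymp\log n$, where the features are just able to carry the information in the label.

## 5. On the Limits of the Rank Bound

One may ask whether the uniformity in $\eta$ of Theorem 4.2 extends to all critical points. The next theorem shows that it does not.

**Theorem 5.1.** *Let $n\ge17$ be prime, and consider (1) with stage (E), $L=1$, $d=n$ and $m_1=n(n-1)N$. There is an absolute constant $c>0$ such that, for every $0<\lambda\le c(\log n)^{1/3}/n$, some informative critical point has $\operatorname{rank}(H)\ge n-1$ and $s_1=\dots=s_{n-1}>0$.*

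*Proof.* See Appendix E. We minimize (1) over the networks that respect all affine symmetries of the task. ∎

At the largest such $\lambda$, the bound $8\eta^{-3}\log n$ equals $8n/c^3$. It is therefore attained up to a constant factor at both $\lambda\asymp n^{-2/3}$ and $\lambda\asymp(\log n)^{1/3}/n$. In particular, the exponent $3$ cannot be lowered.

## 6. Conclusion

By treating an embedding table as a matrix of unconstrained features, we derived the logarithmic number of features in modular addition from the regularized cross-entropy objective. For one hidden layer and weight decay of order $n^{-2/3}$, the law holds for the exact rank at every informative critical point. For any fixed depth and all sufficiently small weight decays, it holds for the principal components of every global minimizer.

The results concern multilayer perceptrons trained on the full addition table. The constants are not optimized, and they are too large to predict the count at the moduli used in experiments. Under (O), the statements apply to the second hidden layer. We have not shown that every neuron is a sinusoid. We also leave open whether the exact rank of a global minimizer remains $O(\log n)$ when $\eta\to0$ or $L\ge2$.

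## Appendix A. Proof of Theorem 3.1

We use the following fact (Clarke, 1990, Theorem 2.5.1). The Clarke subdifferential of a locally Lipschitz function is the convex hull of the limits of its gradients at nearby points, and these points may be required to avoid any given null set.

Each pre-activation equals its own bias plus a term that does not depend on that bias. So the parameters for which some pre-activation vanishes at some input form a null set, and off this set the gradient is given by backpropagation. All the relations stated below for an element $\xi\in\partial\mathcal L$ hold for such gradients and are preserved by limits and convex combinations.

At a critical point, there is $\xi\in\partial\mathcal L$ whose bias components vanish and whose weight components are $-\lambda H$, $-\lambda W_l$ and $-\lambda W$.

**The norms.** This step holds for both input stages. We have $\xi_\beta=\mathbb E[q-e_y]$ and $\xi_W=\mathbb E[(q-e_y)h_L^\top]$. In particular,

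$$
\mathbb E[q_c]=1/n\qquad\text{for all }c\in G. \tag{3}
$$

The loss is unchanged if we multiply one layer, including its bias, by $t>0$ and divide the next weight matrix by $t$. Hence $\xi$ is orthogonal to the derivative of this rescaling at $t=1$. Since the bias components vanish, all $L+2$ weight matrices have the same squared norm $\rho$. This is the usual balancing argument (Du et al., 2018). By (3),

$$
\lambda\rho=-\langle\xi_W,W\rangle=\mathbb E[(e_y-q)^\top f]
=\mathbb E\Big[\log q_y-\sum_cq_c\log q_c\Big]\le\Lambda . \tag{4}
$$

For later use, note that $P=\rho^{(L+2)/2}$, and that an informative network has $\tau\ge\log(2n/\Lambda)\ge\Lambda/2$. Thus an informative critical point satisfies

$$
P\le n(\Lambda/\eta)^{(L+2)/2},\qquad A\le2\eta^{-(L+2)/2}. \tag{5}
$$

**The rank.** Under (E), write $W_1=[B_1,B_2]$, and let $B\in\mathbb R^{2m_1\times d}$ be $B_1$ stacked above $B_2$. There are backpropagated vectors $p(x)\in\mathbb R^{m_1}$ such that

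$$
\|p(x)\|\le\rho^{(L-1)/2}\|W^\top(q-e_y)\|,\qquad
\xi_B=MH^\top,\qquad \xi_H=B^\top M,\qquad
M:=\mathbb E\begin{bmatrix}p\,e_a^\top\\ p\,e_b^\top\end{bmatrix}.
$$

Criticality gives

$$
\lambda B=-MH^\top,\qquad\lambda H=-B^\top M, \tag{6}
$$

and therefore $HM^\top M=\lambda^2H$. So $\lambda^2$ is an eigenvalue of $M^\top M$ with multiplicity at least $\operatorname{rank}(H)$. We count these eigenvalues in the way that one bounds the support of a Lasso solution (Bickel et al., 2009). Column $a$ of the upper block of $M$ is $\mathbb E[p\mid a]/n$, and similarly for the lower block. Hence

$$
\lambda^2\operatorname{rank}(H)\le\|M\|^2\le\tfrac2n\,\mathbb E\|p\|^2 .
$$

Let $w_c^\top$ be row $c$ of $W$. By Jensen's inequality and (3),

$$
\mathbb E\|W^\top(q-e_y)\|^2\le2\,\mathbb E\sum_cq_c\|w_c\|^2+2\,\mathbb E\|w_y\|^2=4\rho/n .
$$

Together with (4), this yields

$$
\operatorname{rank}(H)\le\frac{8\rho^L}{n^2\lambda^2}\le\frac{8\Lambda^L}{n^2\lambda^{L+2}}=8\eta^{-(L+2)}\Lambda^L .
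$$

**The frequencies.** The functions $\tilde z_j$ lie in a subspace of $L^2(G^2)$ of dimension at most $2\operatorname{rank}(H)$. Let $Q$ be the orthogonal projection onto it. If some neuron is $\theta$-tuned to $\phi$, then $\operatorname{tr}(Q\Pi_\phi)\ge\theta$. The claim follows from $\sum_\phi\operatorname{tr}(Q\Pi_\phi)\le\operatorname{tr}Q$. ∎

## Appendix B. Proof of Theorem 4.1

An *observation* is a random variable $T$ that is jointly distributed with $x$. We write $\mathcal I$ for mutual information and $\mathrm{Ent}$ for entropy. For a vector $v=v(x)$, let

$$
V(v\mid T):=\mathbb E\|v-\mathbb E[v\mid T]\|^2,
$$

and let $V(v)$ be the unconditional version. This is the least mean squared error in estimating $v$ from $T$. So it cannot increase when more is observed, and $V(\sigma(v)\mid T)\le V(v\mid T)$ because $\sigma$ is 1-Lipschitz. Both input stages satisfy $V(h_0)\le2\|H\|^2/n$.

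The first lemma is a standard Gaussian channel estimate, followed by the bound $\|UU'\|_*\le\|U\|\|U'\|$ that underlies the reduction of Tirer and Bruna (2022). The trade of information for conditional variance is in the spirit of Eldan (2020) and El Alaoui and Montanari (2022).

**Lemma B.1.** *Let $r_i^2$, with $r_i\geq 0$, be the eigenvalues of $\Sigma:=\mathbb E\operatorname{Cov}(v\mid T)$. Let $t>0$ and $T':=(T,v+t\zeta)$, where $\zeta$ is an independent standard Gaussian vector. Then*

$$
\mathcal I(x;T')-\mathcal I(x;T)\le\frac12\sum_i\log\Big(1+\frac{r_i^2}{t^2}\Big)\le\frac1{2t}\sum_ir_i,
\qquad V(v\mid T')\le\frac t2\sum_ir_i . \tag{7}
$$

*If $v=Uh+\text{const}$, then $\sum_ir_i\le\|U\|\,V(h\mid T)^{1/2}$. In that case, for every $J>0$ there is an observation $T'$ that includes $T$ and satisfies*

$$
\mathcal I(x;T')\le\mathcal I(x;T)+J,\qquad V(v\mid T')\le\frac{\|U\|^2}{4J}\,V(h\mid T). \tag{8}
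$$

*Proof.* Put $Y:=v-\mathbb E[v\mid T]+t\zeta$, which has covariance $\Sigma+t^2I$. The gain in information is the differential entropy of $Y$ given $T$, minus that of $t\zeta$. Conditioning reduces entropy, and the Gaussian maximizes entropy for a given covariance. This proves the first inequality. The second follows from $\log(1+u^2)\le u$ for $u\ge0$.

The estimator $\mathbb E[v\mid T]+\Sigma(\Sigma+t^2I)^{-1}Y$ has mean squared error $\sum_ir_i^2t^2/(r_i^2+t^2)\le\frac t2\sum_ir_i$. This completes (7).

If $v=Uh+\text{const}$, let $\Sigma_h:=\mathbb E\operatorname{Cov}(h\mid T)$. Then $\sum_ir_i=\|U\Sigma_h^{1/2}\|_*\le\|U\|\|\Sigma_h^{1/2}\|$. For (8), take $t=\sum_ir_i/(2J)$, or take $T'=T$ if this sum is zero. ∎

**Lemma B.2.** *Consider an informative network and an observation with $\mathcal I(x;T)\le\Lambda/4$. Let $x'$ be a conditionally independent copy of $x$ given $T$, with label $y'$. Then*

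$$
\Delta:=\mathbb E[f_y(x)-f_{y'}(x)]\ge\tau/8 .
$$

*Proof.* We have $\Delta=\mathbb E[-\log q_{y'}(x)]-\mathcal L$ and $\mathrm{Ent}(y\mid T)\ge3\Lambda/4$. Given $(x,T)$, the law of $y'$ is that of $y$ given $T$. So Gibbs' inequality gives $\mathbb E[-\log q_{y'}(x)]\ge3\Lambda/4$, and $\Delta\ge\Lambda/4$. If $\mathcal L\ge1/n$, then $\tau\le2\Lambda$ and we are done.

Suppose that $\mathcal L<1/n$, so that $\tau\le2\log(1/\mathcal L)$. Let $\alpha:=\Pr(y'\ne y)$. By Fano's inequality,

$$
\log2+\alpha\Lambda\ge\mathrm{Ent}(y'\mid y)\ge\mathrm{Ent}(y'\mid y,T)=\mathrm{Ent}(y'\mid T)\ge3\Lambda/4 .
$$

Since $n\ge16$, we get $\alpha\ge1/2$. On the event $y'\ne y$ we have $q_{y'}\le1-q_y\le-\log q_y$. Jensen's inequality on this event gives $\mathbb E[-\log q_{y'}(x)]\ge\alpha\log(\alpha/\mathcal L)$. As $\mathcal L<1/16$,

$$
\Delta\ge\tfrac12\log\tfrac1{2\mathcal L}-\tfrac1{16}\ge\tfrac14\log\tfrac1{\mathcal L}\ge\tau/8. \qquad∎
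$$

We now prove the theorem. If $\nu=0$, then $f$ is constant and $\mathcal L\ge\Lambda$. Hence $\nu>0$. Lemma B.1 with no prior observation gives $\nu^2\le2\|W_1\|^2\|H\|^2/n$. For $\varepsilon>0$, set

$$
t:=\varepsilon\nu/\Lambda,\qquad J(\varepsilon):=\tfrac12\sum_i\log(1+s_i^2/t^2).
$$

We claim that

$$
J(\varepsilon)\le\Lambda/8\quad\Longrightarrow\quad\sqrt\varepsilon\,KA\ge1/8 . \tag{9}
$$

First observe $T_1:=z_1+t\zeta$. By (7), we have $\mathcal I(x;T_1)\le\Lambda/8$ and

$$
V(h_1\mid T_1)\le t\nu/2\le\varepsilon\|W_1\|^2\|H\|^2/(n\Lambda).
$$

Next, apply (8) to $z_2,\dots,z_L$ in turn, each time with $J=\Lambda/(8L)$. The resulting observation $T$ satisfies $\mathcal I(x;T)\le\Lambda/4$ and

$$
V(h_L\mid T)\le\frac{\varepsilon K^2}{n\Lambda^L}\|H\|^2\prod_{l=1}^L\|W_l\|^2 .
$$

The output bias does not contribute to $\Delta$, because $y$ and $y'$ have the same law. By conditional independence and the Cauchy–Schwarz inequality,

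$$
\Delta=\mathbb E\big\langle w_y,\;h_L-\mathbb E[h_L\mid T]\big\rangle\le\frac{\|W\|}{\sqrt n}V(h_L\mid T)^{1/2}\le\sqrt\varepsilon\,KA\tau .
$$

Lemma B.2 now gives (9).

Since $J(\varepsilon)\le\nu/(2t)=\Lambda/(2\varepsilon)$, we may take $\varepsilon=4$ in (9). This gives $A\ge1/(16K)$.

Now assume $A\le A_0$, and take $\varepsilon=(16KA_0)^{-2}$. The conclusion of (9) fails, so $J(\varepsilon)>\Lambda/8$. Choose $c>0$ with $c\log(1+1/(c\varepsilon))\le1/16$, and let $k=\lceil c\Lambda\rceil$. We use $\frac12\log(1+u^2)\le\log(1+u)$, the concavity of the logarithm, and the fact that $r\mapsto r\log(1+\nu/(rt))$ is increasing. As $k-1<c\Lambda$, these give

$$
\frac12\sum_{i<k}\log\Big(1+\frac{s_i^2}{t^2}\Big)\le c\Lambda\log\Big(1+\frac{\nu}{c\Lambda t}\Big)\le\frac\Lambda{16}.
$$

The remaining terms of $J(\varepsilon)$ must therefore sum to more than $\Lambda/16$. Hence

$$
\frac\Lambda{16}<\sum_{i\ge k}\frac{s_i^2}{2t^2}\le\frac{s_k\nu}{2t^2}=\frac{s_k\Lambda^2}{2\varepsilon^2\nu}.
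$$

This is (2) with $C=8/\varepsilon^2$. ∎

## Appendix C. Proof of Theorem 4.2

We start with the comparison network. It combines random frequencies, as in McCracken et al. (2025), with the ReLU mechanism described by Zhong et al. (2023) and Yip et al. (2024).

**Lemma C.1.** *Let $\chi$ be a uniformly random character, and let $\psi,\psi'$ be uniform on the complex unit circle, all independent. Define the random neuron*

$$
z(a,b):=\operatorname{Re}(\psi\chi(a))+\operatorname{Re}(\psi'\chi(b)),\qquad\omega(c):=\operatorname{Re}(\psi\psi'\chi(c)).
$$

*Then, for all $a,b,c\in G$,*

$$
\mathbb E[\sigma(z(a,b))\,\omega(c)]=\kappa\,\mathbf 1\{c=a+b\}. \tag{10}
$$

*Moreover, for each $\gamma>0$, every wide architecture contains a network with margin at least $\gamma$, with $\mathcal L\le ne^{-\gamma}$, and with $P\le(2\sqrt2/\kappa)\,\gamma\,nN^{L/2}$.*

*Proof.* Fix $\chi$. The pair $(\psi\chi(a),\psi'\chi(b))$ has the law of $(e^{i(u+v)},e^{i(u-v)})$, where $u,v$ are independent uniform angles. In these variables,

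$$
\sigma(z)=\cos u\cos v+|\cos u||\cos v|,\qquad\omega(c)=\operatorname{Re}\big(e^{2iu}\chi(c-a-b)\big).
$$

We have $\mathbb E\cos v=0$, $\mathbb E|\cos v|=2/\pi$ and $\mathbb E[|\cos u|e^{2iu}]=2/(3\pi)$. So the expectation given $\chi$ is $\kappa\operatorname{Re}\chi(c-a-b)$. Averaging over $\chi$ proves (10).

Draw $N$ independent neurons $(z^{(j)},\omega^{(j)})$, with characters $\chi_j$. The products in (10) lie in $[-2,2]$. By Hoeffding's inequality, their average differs from (10) by more than $\kappa/4$ with probability at most $2e^{-N\kappa^2/128}\le2n^{-4}$. Fix a draw for which this happens at none of the $n^3$ triples. Then

$$
f_c(a,b):=\frac{2\gamma}{\kappa N}\sum_{j=1}^N\sigma(z^{(j)}(a,b))\,\omega^{(j)}(c) \tag{11}
$$

has margin at least $\gamma$, and hence loss at most $ne^{-\gamma}$.

Under (E), let the rows of $H$ be the real and imaginary parts of the $\chi_j$. We can then realize the $z^{(j)}$ with $\|H\|^2=nN$ and $\|W_1\|^2=2N$. Take $W_l=I_N$ for $l\ge2$. Under (O), realize the $z^{(j)}$ in the input stage, with $\|H\|^2\le2nN$, and take $W_l=I_N$ for all $l$. In both cases the biases and the unused weights are zero, and $\|W\|\le\frac{2\gamma}{\kappa N}\sqrt{nN}$. Multiplying the norms gives the bound on $P$. ∎

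**Existence of minimizers.** On the set where $F\le F(0)$, the weights are bounded. Go through the ReLU layers in order. If the inputs to a layer are bounded, then the linear part of each pre-activation lies in a fixed interval $[-R,R]$. Clipping the bias to this interval changes the output of each neuron by a constant, which we absorb in the next bias. At the end, shift $\beta$ to have mean zero. Since every class occurs as a label, the bound on the loss then bounds $\beta$. These steps preserve $F$ and lead into a fixed compact set, so the minimum is attained.

**Bounding $A$ at a minimizer.** Put $D:=L+2$. By the AM–GM inequality, the penalty in (1) is at least $\frac{\lambda D}2P^{2/D}$. When $P>0$, we can attain equality by rescaling the layers and biases, without changing $f$ or $P$. So Lemma C.1 gives a constant $C_1$, depending only on $L$, such that

$$
\min F\le ne^{-\gamma}+\tfrac{\lambda D}2\big(C_1\gamma n\Lambda^{L/2}\big)^{2/D}\qquad\text{for all }\gamma>0. \tag{12}
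$$

For $\gamma=\Lambda$, the right side is $1+\frac D2C_1^{2/D}\eta\Lambda$. Since $1<0.37\Lambda$, this is at most $\Lambda/2$ when $\eta$ is below a suitable $\eta_L$. Every global minimizer is then informative.

Now take $\gamma=\tau$, the soft margin of a given minimizer. The first term in (12) equals its loss. Comparing the penalties gives $P\le C_1\tau n\Lambda^{L/2}$, that is, $A\le C_1$.

**The margin.** The lower bound on $\gamma^*$ follows from Lemma C.1. Take any network with margin $\gamma>0$, and multiply $(W,\beta)$ by a large number $u$. The new network is informative, has the same $z_1$, and has $\tau\ge u\gamma$. Its value of $A$ is thus at most $P/(\gamma n\Lambda^{L/2})$, where $P$ refers to the original network. Theorem 4.1 gives $\gamma/P\le16K/(n\Lambda^{L/2})$. If $\gamma/P\ge\gamma^*/2$, then the new network has $A\le2C_1$.

For informative critical points, $A$ is bounded by (5). So property 1 follows from Theorem 4.1 in all three cases.

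**Properties 2 and 3.** By (2), there is a constant $C_2$ with $\nu^2\le C_2\Lambda ks_k^2$. For every integer $r\ge1$,

$$
\sum_{i>r}s_i^2\le s_r\nu\le\frac{\nu^2}r\le\frac{C_2\Lambda}r\,ks_k^2 . \tag{13}
$$

Since $ks_k^2\le\sum_is_i^2$, this proves property 2.

The operator $\sum_j\tilde z_j\otimes\tilde z_j$ on $L^2(G^2)$ has the same nonzero eigenvalues $s_i^2$ as the covariance of $z_1$. Let $Q$ be the projection onto its leading $r$ eigenvectors, or onto its range if that is smaller. Let $S$ be the set of frequencies with $\operatorname{tr}(Q\Pi_\phi)>\theta/4$. Then $|S|\le4r/\theta$.

For $\phi\notin S$, the operator norm of $\Pi_\phi Q$ is at most $\sqrt\theta/2$. If neuron $j$ is $\theta$-tuned to such a frequency, then

$$
\sqrt\theta\,\|\tilde z_j\|_2\le\|\Pi_\phi\tilde z_j\|_2\le\tfrac{\sqrt\theta}2\|\tilde z_j\|_2+\|(I-Q)\tilde z_j\|_2 .
$$

The total variance of these neurons is therefore at most $\frac4\theta\sum_j\|(I-Q)\tilde z_j\|_2^2=\frac4\theta\sum_{i>r}s_i^2$. Taking $r=\lceil4C_2\Lambda/(\theta\delta)\rceil$ in (13) proves property 3. ∎

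## Appendix D. Proof of Theorem 3.2

By (5), an informative critical point has $A\le A_0:=\max(1,2\eta^{-3/2})$. Theorem 4.1 gives $s_k>0$. The covariance of $z_1$ has rank at most $2\operatorname{rank}(H)$, so item 1 follows.

For item 2, we show that a threshold of a sum cannot correlate with a function of the label unless that function has a large Fourier coefficient.

**Lemma D.1.** *Let $(a,X,Z)$ and $(b,Y)$ be independent tuples, where $a,b$ are uniform on $G$ and $X,Y,Z$ are real. Let $\omega:G\to\mathbb R$ and $\mu:=\max_\chi|\hat\omega(\chi)|$. Then*

$$
\big|\mathbb E[\mathbf 1\{X+Y>0\}\,Z\,\omega(a+b)]\big|\le3\|Z\|_2\sqrt{\mu\|\omega\|_2}.
$$

*Proof.* We may assume $\omega\ne0$. Using independent randomness to break ties, add to the second tuple a uniform variable $U\in(0,1)$ of which $Y$ is a nondecreasing function. For an integer $r\ge1$, define the events $\mathcal B_i:=\{(i-1)/r<U\le i/r\}$ and the functions

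$$
\Phi_i(g):=\mathbb E[\mathbf 1_{\mathcal B_i}\,\omega(g+b)],\qquad g\in G .
$$

The function $b\mapsto\Pr(\mathcal B_i\mid b)$ takes values in $[0,1]$ and has mean $1/r$, so its root mean square is at most $r^{-1/2}$. The function $\Phi_i$ is its cross-correlation with $\omega$. By Parseval's identity, $\|\Phi_i\|_2\le\mu r^{-1/2}$.

Condition on the first tuple. The event $\{Y>-X\}$ is a union of some of the $\mathcal B_i$ and a part of one more. By the Cauchy–Schwarz inequality, that part contributes at most $\|\omega\|_2r^{-1/2}$. Hence

$$
\big|\mathbb E[\mathbf 1\{X+Y>0\}\,\omega(a+b)\mid a,X,Z]\big|\le\sum_i|\Phi_i(a)|+\|\omega\|_2r^{-1/2}.
$$

The right side has root mean square at most $\mu\sqrt r+\|\omega\|_2/\sqrt r$. Take $r=\lceil\|\omega\|_2/\mu\rceil\le2\|\omega\|_2/\mu$, and apply the Cauchy–Schwarz inequality once more. ∎

### D.1 The read-out frequencies

Set $\varepsilon:=1/(128A_0)$ and $\theta_0:=(384A_0)^{-4}$. Let $S$ be the set of frequencies to which some read-out is $\theta_0$-tuned. Assume, for a contradiction, that

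$$
4|S|\log(1+\varepsilon^{-2})\le\Lambda/8 . \tag{14}
$$

**The observation.** Write $z_1=u(a)+v(b)$, where $u(a)=B_1He_a+\beta_1$ and $v(b)=B_2He_b$. We construct an observation $T_a$ of $a$ in two steps. First, apply (8) to $u$ with $J=\Lambda/16$. Second, for each of the at most $2|S|$ characters $\chi$ that occur in $S$, reveal

$$
Y_\chi:=\chi(a)+\varepsilon\zeta_\chi,
$$

where the $\zeta_\chi$ are independent circular complex Gaussians with $\mathbb E|\zeta_\chi|^2=1$. By (7) in two real dimensions, each $Y_\chi$ adds at most $\log(1+\varepsilon^{-2})$ to the information.

Construct $T_b$ and $Y'_\chi$ from $b$ in the same way, with independent noise, and let $T:=(T_a,T_b)$. By (14), we have $\mathcal I(x;T)\le\Lambda/4$. Let $x'=(a',b')$ be as in Lemma B.2. The tuples $(a,a',T_a)$ and $(b,b',T_b)$ are independent.

Put $\bar u:=\mathbb E[u\mid T_a]$ and $u^\circ:=u-\bar u$, and similarly for $v$. Define

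$$
r_j:=\|u_j^\circ\|_2+\|v_j^\circ\|_2,\qquad R^2:=\sum_jr_j^2,\qquad\Omega^2:=\sum_j\|\omega_j\|_2^2=\|W\|^2/n .
$$

By (8), $R\le4\|W_1\|\|H\|/\sqrt{n\Lambda}$. Hence

$$
R\,\Omega\le4A_0\tau . \tag{15}
$$

Define

$$
g_j:=\sigma(u_j+v_j)-\sigma(\bar u_j+\bar v_j)
=\int_0^1\mathbf 1\{(\bar u_j+su_j^\circ)+(\bar v_j+sv_j^\circ)>0\}\,(u_j^\circ+v_j^\circ)\,ds . \tag{16}
$$

Then $\|g_j\|_2\le r_j$. The subtracted term is a function of $T$, and $y,y'$ have the same law given $T$. So

$$
\Delta=\sum_j\mathbb E\big[g_j\,(\omega_j(y)-\omega_j(y'))\big]. \tag{17}
$$

Split $\omega_j=\omega_j^{\rm in}+\omega_j^{\rm out}$, where $\omega_j^{\rm in}$ contains the constant term and the frequencies in $S$. Both parts are real.

**The inner parts.** We can estimate $\omega_j^{\rm in}(y)$ from $T$ by replacing each nontrivial $\chi(y)$ in its Fourier expansion with $Y_\chi Y'_\chi$. The errors $Y_\chi Y'_\chi-\chi(y)$ are mutually orthogonal, with mean square $2\varepsilon^2+\varepsilon^4\le4\varepsilon^2$. Thus $V(\omega_j^{\rm in}(y)\mid T)\le4\varepsilon^2\|\omega_j\|_2^2$.

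By conditional independence, we may replace $\omega_j^{\rm in}(y')$ in (17) with $\mathbb E[\omega_j^{\rm in}(y)\mid T]$. So the inner parts contribute at most $\sum_j2\varepsilon r_j\|\omega_j\|_2\le2\varepsilon R\Omega$.

**The outer parts.** By the definition of $S$, every Fourier coefficient of $\omega_j^{\rm out}$ has modulus at most $\theta_0^{1/2}\|\omega_j\|_2$. Apply Lemma D.1 under the integral in (16), once with $Z=u_j^\circ$, and once with $Z=v_j^\circ$ and the two tuples exchanged. This gives

$$
|\mathbb E[g_j\,\omega_j^{\rm out}(y)]|\le3r_j\theta_0^{1/4}\|\omega_j\|_2 .
$$

The same bound holds for $y'$, by using $a',b'$ as the group elements in the lemma. So the outer parts contribute at most $6\theta_0^{1/4}R\Omega$.

Combining the two contributions with (15), we get

$$
\Delta\le4A_0\tau\,(2\varepsilon+6\theta_0^{1/4})=\tau/8 .
$$

This inequality is strict. Indeed, $\Delta>0$ forces $R\Omega>0$, and $2\varepsilon^2+\varepsilon^4<4\varepsilon^2$. This contradicts Lemma B.2. Hence (14) fails, which proves item 2.

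### D.2 The accuracy of global minimizers

Appendix C shows that global minimizers exist and are informative. Take one, and assume $d,m_1\ge n+2$. We will replace its smallest neuron by a random one.

For some neuron $j$, the product of the norms of row $j$ of $W_1$ and column $j$ of $W$ is at most $\|W_1\|\|W\|/m_1$. Replace its output by its mean, absorb that mean in $\beta$, and set its weights to zero. The penalty does not increase. By $V(h_0)\le2\|H\|^2/n$ and (5), the expected change of the logits in the maximum norm is at most

$$
\frac{\sqrt2\,P}{m_1\sqrt n}\le\epsilon_n:=\frac{\sqrt2\,(\Lambda/\eta)^{3/2}}{\sqrt n}.
$$

So $\mathcal L$ and $\mathbb E[q_y]$ each change by at most $2\epsilon_n$. Denote the new softmax by $q'$.

By (6), the rows of $B$ lie in the column space of $H$, which has dimension at most $n$. Two orthonormal embedding directions are therefore unused. With these directions and the freed neuron, we add

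$$
\delta_c(x):=\tfrac\kappa{32}\,\sigma(z(x))\,\omega(c)
$$

to the logits, where $(z,\omega)$ is the random neuron of Lemma C.1. The three new blocks of weights have norms at most $\sqrt n$, $\sqrt2$ and $\frac\kappa{32}\sqrt n$. After we balance them, the penalty increases by at most $\frac32\lambda n^{2/3}=\frac32\eta$.

The loss at $x$ changes by

$$
\log\sum_cq'_ce^{\delta_c-\delta_y}\le\sum_{c\ne y}q'_c\,(e^{\delta_c-\delta_y}-1).
$$

For $c\ne y$, the variable $\delta_c-\delta_y$ has mean $-\kappa^2/32$ by (10), and its modulus is at most $\kappa/8$. Since $e^u-1\le u+u^2$ for $|u|\le1$, the expected change of the loss at $x$ is at most $-\frac{\kappa^2}{64}(1-q'_y)$. Global optimality now gives

$$
0\le2\epsilon_n+\tfrac32\eta-\tfrac{\kappa^2}{64}\big(\mathbb E[1-q_y]-2\epsilon_n\big).
$$

A misclassified input has $1-q_y\ge1/2$, so the stated error bound follows. ∎

## Appendix E. Proof of Theorem 5.1

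Identify $G$ with the integers modulo $n$. Let $\Gamma$ be the group of maps $g(a)=\alpha a+\alpha'$ with $\alpha\ne0$. It acts on labels by $\tilde g(c)=\alpha c+2\alpha'$, so that $g(a)+g(b)=\tilde g(a+b)$.

Index the neurons by $\Gamma\times\{1,\dots,N\}$. Let $U_g$, $\tilde U_g$ and $R_g$ be the permutation matrices of $g$, of $\tilde g$, and of $(g',j)\mapsto(gg',j)$. The group acts orthogonally on the parameters by

$$
(H,B_i,\beta_1,W,\beta)\mapsto\big(U_gHU_g^\top,\ R_gB_iU_g^\top,\ R_g\beta_1,\ \tilde U_gWR_g^\top,\ \tilde U_g\beta\big).
$$

The transformed network has output $\tilde U_gf(a,b)$ at $(g(a),g(b))$, so $F$ is invariant. Let $\mathcal V$ be the subspace of fixed parameters. The bias modifications in Appendix C preserve $\mathcal V$, so $F$ attains its minimum over $\mathcal V$ at some $\Theta^*$.

**$\Theta^*$ is critical.** This is the usual symmetric criticality argument. The Clarke subdifferential of the restriction of $F$ to $\mathcal V$ is contained in the orthogonal projection of $\partial F$ onto $\mathcal V$ (Clarke, 1990, Theorem 2.3.10). So some $\xi\in\partial F(\Theta^*)$ projects to zero. This projection is the average of $\xi$ over $\Gamma$. The set $\partial F(\Theta^*)$ is convex and $\Gamma$-invariant, so it contains zero.

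**$\Theta^*$ is informative.** We symmetrize (11) with $\gamma=\Lambda$. Take $H=I_n$ and zero biases. Give neuron $(g,j)$ the pre-activation $z^{(j)}(g^{-1}a,g^{-1}b)$ and the read-out $\frac{2\Lambda}{\kappa N|\Gamma|}\omega^{(j)}(\tilde g^{-1}c)$. This network lies in $\mathcal V$. Its output is an average of outputs with margin at least $\Lambda$, so its loss is at most $1$. Also,

$$
\|H\|^2=n,\qquad\|W_1\|^2\le2nN|\Gamma|,\qquad\|W\|^2\le\Big(\frac{2\Lambda}{\kappa N}\Big)^2\frac{nN}{|\Gamma|},
$$

so $P\le(2\sqrt2/\kappa)\Lambda n^{3/2}$. Balancing the layers keeps the network in $\mathcal V$. Therefore

$$
F(\Theta^*)\le1+\tfrac32\lambda n\,(2\sqrt2\,\Lambda/\kappa)^{2/3}\le\Lambda/2
$$

whenever $\lambda\le c\Lambda^{1/3}/n$, for a small absolute constant $c$.

**The rank and the spectrum.** The action of $\Gamma$ on $G$ is doubly transitive, and $H^*$ commutes with every $U_g$. So $H^*=tI_n+t'\mathbf 1\mathbf 1^\top$ for some scalars $t,t'$. If $t=0$, then the output is constant and the network is not informative. Hence $\operatorname{rank}(H^*)\ge n-1$.

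The nonzero operator $\sum_j\tilde z_j\otimes\tilde z_j$ commutes with the action of $\Gamma$ on $L^2(G^2)$. Its range lies in the direct sum of the mean-zero functions of $a$ and the mean-zero functions of $b$. By double transitivity, each summand is an irreducible representation of dimension $n-1$. The top eigenspace is a nonzero invariant subspace of this sum, so its dimension is at least $n-1$. Thus $s_1=\dots=s_{n-1}>0$. ∎
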